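\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Bi}{\bm{i}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cH}{{\cal H}}

\title{A short proof of the existence of the ambient decomposable model
for contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hara, Sei and Takemura showed that every log-affine model for multiway
contingency tables has a smallest decomposable model of which it is a
hierarchical subspace model. We give a short and self-contained proof.
It rests on one linear identity, obtained by fixing some variables at a
reference level, and one minimal choice in a graph. It needs neither
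the decomposition theory of hypergraphs nor perfect sequences of
cliques, and the model need not be connected.
\end{abstract}

\section{Introduction}

Many models for contingency tables restrict the interaction terms of a
hierarchical model. The uniform association model \citep{goodman} and
the split model \citep{hojsgaard} are examples. Inference in a
hierarchical model can be localized to marginal tables by decomposing
its graph or hypergraph, and such decompositions are well understood
\citep{tarjan,leimer,lauritzen,mm}. A restriction of the interaction
terms may destroy this localization.

\citet{hst} introduced hierarchical subspace models as a class of
submodels which retain it. Their main result, Theorem 2 of that paper,
identifies the smallest decomposable model of which a given log-affine
model $\cM(L)$ is a hierarchical subspace model. They call it the
ambient decomposable model.

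Their proof is the only one known to us. It associates a hypergraph
$\cH$ with $L$ and has three main stages. First, $\cH$ is acyclic; for
this the reader is referred to the argument for Theorem 5 of
\citet{mm}. Second, every decomposition of $\cH$ at a divider is lifted
to a decomposition of $L$. Third, the lifted decompositions are
combined along a perfect sequence of cliques, by computing
intersections of sums of subspaces.

In this article we prove the theorem without lifting or ordering any
decompositions. We observe that a decomposition of $L$ splits each
function in $L$ without introducing new variables. Hence decompositions
can be applied in any order, and the third stage becomes an immediate
induction which does not depend on the other two. What is then needed
from the first two stages follows from a single fact: every minimal
separator of the graph of $\cH$ is saturated in $L$.

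The tools are classical. Fixing variables at a reference level is the
device used in proofs of the Hammersley--Clifford theorem
\citep{besag}. Shortening a path through a separating clique is
standard for simplicial decompositions \citep{diestel}. Our Lemma
\ref{lem:separator} is related to the known fact that a minimal
separator of a chordal graph separates two vertices adjacent to all of
it \citep[e.g.][Lemma 3.13]{hl}, which we do not use. The only outside
result we use is the characterization of chordal graphs by
\citet{dirac}, and we include its usual short proof.

Section \ref{sec:definitions} collects the definitions. In Section
\ref{sec:main} we state and prove the theorem. Section
\ref{sec:remarks} has some remarks on its relation to the original
argument.

\section{Definitions and notation}
\label{sec:definitions}

\subsection{Log-affine and hierarchical models}

Let $[m]=\{1,\dots,m\}$ and let $V$ be the space of real functions of
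the cell $\Bi=(i_1,\dots,i_m)\in[I_1]\times\dots\times[I_m]$, where
every $I_j\ge2$. For $D\subset[m]$, let $F_D\subset V$ consist of the
functions which depend only on $\Bi_D=(i_j)_{j\in D}$. Throughout, $L$
is a subspace of $V$ containing the constants. The {\em log-affine
model} $\cM(L)$ is the set of positive probability functions $p$ with
$\log p\in L$.

A set $D$ is {\em saturated} in $L$ if $F_D\subset L$. The empty set is
saturated, and so is every subset of a saturated set. The space $L$ is
{\em conformal} to a family $\{W_k\}$ of subspaces if
$L=\sum_k(L\cap W_k)$.

A simplicial complex $\Delta$ on $[m]$ defines the {\em hierarchical
model} $\cM(H_\Delta)$, where $H_\Delta=\sum_{D\in\Delta}F_D$. Its
{\em independence graph} joins two vertices when they lie in a common
face. If $\Delta$ consists of the cliques (sets of pairwise adjacent
vertices) of a graph $G$, we write $H_G$ for $H_\Delta$. The
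{\em decomposable models} are the models $\cM(H_G)$ with $G$ chordal,
that is, with no chordless cycle of length at least four.

\subsection{Basic facts on graphs}
\label{sec:graphs}

Let $G$ be a graph on $[m]$. A set $S$, possibly empty,
{\em separates} $u$ and $v$ if $[m]$ is a disjoint union
$A\cup B\cup S$ with $u\in A$, $v\in B$ and no edge between $A$ and
$B$. It is a {\em minimal separator} if it separates some pair $u,v$
and no proper subset of it separates that pair. Any two distinct
nonadjacent vertices are separated by a minimal separator.

We call a set $K\subset[m]\setminus S$ {\em full} for $S$ if it is
nonempty and connected and every vertex of $S$ has a neighbor in $K$.
If $S$ is a minimal separator for $u,v$, then the components of $G-S$
containing $u$ and $v$ are both full. Indeed, a vertex of $S$ with no
neighbor in one of them could be dropped from $S$.

\begin{proposition}[\citealp{dirac}]
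\label{prop:dirac}
A graph is chordal if and only if all its minimal separators are
cliques.
\end{proposition}

\begin{proof}
Suppose a minimal separator contains nonadjacent vertices $s\ne t$. For
each of two full components take a shortest $s$--$t$ path with its
interior in that component. The two paths form a chordless cycle of
length at least four. Conversely, take two nonconsecutive vertices of
such a cycle. A minimal separator for them contains an interior vertex
of each of the two arcs, and these two vertices are not adjacent.
\end{proof}

\section{Hierarchical subspace models and the ambient decomposable model}
\label{sec:main}

\subsection{Hierarchical subspace model of a decomposable model}

The definitions in this section are those of \citet{hst}. A
{\em divider} of $\Delta$ is a face which is a minimal separator of the
independence graph. A {\em compact component} is a set of vertices no
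two of which are separated in that graph by a face.

\begin{definition}
$\cM(L)$ is a hierarchical subspace model (HSM) of $H_\Delta$ if every
divider of $\Delta$ is saturated in $L$ and $L$ is conformal to
$\{F_C\}$, where $C$ runs over the maximal compact components of
$\Delta$.
\end{definition}

Let $G$ be chordal. By Proposition \ref{prop:dirac}, the dividers of
its clique complex are all the minimal separators of $G$, and the
compact components are the cliques of $G$. Thus $\cM(L)$ is an HSM of
$H_G$ if and only if
\begin{enumerate}
\item[(a)] every minimal separator of $G$ is saturated in $L$, and
\item[(b)] $L=\sum_C(L\cap F_C)$, where $C$ runs over the maximal
cliques of $G$.
\end{enumerate}

\subsection{Ambient decomposable model}

\begin{definition}
A decomposition of $L$ is a triple $(A,B,T)$ of disjoint sets with
union $[m]$, such that $A$ and $B$ are nonempty, $T$ is saturated in
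$L$, and
\[
 L=(L\cap F_{A\cup T})+(L\cap F_{B\cup T}).
\]
Two vertices $u,v$ are tightly connected in $L$ if no decomposition has
$u\in A$ and $v\in B$.
\end{definition}

\citet{hst} require $T\ne\emptyset$ and assume that $L$ is connected,
which means precisely that no such triple has $T=\emptyset$. For
connected $L$ the two definitions therefore agree. We do not assume
connectedness.

Let $G_L$ be the graph on $[m]$ in which distinct vertices are adjacent
when they are tightly connected in $L$. Its cliques are called the
{\em extended compact components} of $L$. Let $\cH$ be the set of the
maximal ones, and put $H_\cH=\sum_{C\in\cH}F_C=H_{G_L}$.

\begin{theorem}[\citealp{hst}]
\label{thm:main}
$\cM(H_\cH)$ is a decomposable model and $\cM(L)$ is an HSM of $H_\cH$.
If $G$ is any chordal graph such that $\cM(L)$ is an HSM of $H_G$, then
$\cM(H_\cH)\subset\cM(H_G)$.
\end{theorem}

We prepare three lemmas. The first contains the linear algebra of the
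proof.

\begin{lemma}
\label{lem:split}
If $(A,B,T)$ is a decomposition of $L$, then for every $D\subset[m]$
\begin{equation}
\label{eq:split}
 L\cap F_D=(L\cap F_{D\setminus A})+(L\cap F_{D\setminus B}).
\end{equation}
\end{lemma}

\begin{proof}
Let $f\in L\cap F_D$ and write $f=g+h$ with $g\in L\cap F_{A\cup T}$
and $h\in L\cap F_{B\cup T}$. Let $P:V\to V$ be the substitution of
$i_j=1$ for all $j\in A$. Then $Ph=h$ and $Pg\in F_T\subset L$. Hence
\[
 Pf=Pg+h \qquad\text{and}\qquad f-Pf=g-Pg
\]
belong to $L$. The left-hand sides show that both belong to $F_D$. The
right-hand sides show that the first does not depend on $\Bi_A$ and the
second does not depend on $\Bi_B$. This proves one inclusion, and the
other is trivial.
\end{proof}

\begin{lemma}
\label{lem:clique}
Every saturated set is a clique of $G_L$.
\end{lemma}

\begin{proof}
Otherwise there are a saturated pair $D=\{u,v\}$ and a decomposition
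with $u\in A$ and $v\in B$. Then (\ref{eq:split}) reads
$F_{\{u,v\}}=F_{\{v\}}+F_{\{u\}}$. This is false, because the two sides
have dimensions $I_uI_v$ and $I_u+I_v-1$, and $I_u,I_v\ge2$.
\end{proof}

\begin{lemma}
\label{lem:separator}
Every minimal separator $S$ of $G_L$ is saturated.
\end{lemma}

\begin{proof}
By Section \ref{sec:graphs} there are disjoint sets $K,K'$, both full
for $S$, with no edge between them. Choose them with $|K|+|K'|$ as
small as possible, and take $u\in K$ and $v\in K'$. Since $u$ and $v$
are not adjacent, $L$ has a decomposition $(A,B,T)$ with $u\in A$ and
$v\in B$. It suffices to show that $S\subset T$.

No edge of $G_L$ joins $A$ to $B$, and $T$ is a clique by Lemma
\ref{lem:clique}. So $T$ cannot meet both $K$ and $K'$, and by symmetry
we may assume $T\cap K'=\emptyset$. The connected set $K'$ then lies in
$B$. Every vertex of $S$ has a neighbor in $K'$, so
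$S\cap A=\emptyset$.

Suppose there is a vertex $t\in T\cap K$. We check that $K\setminus A$,
which contains $t$, is full. It is connected, because a path in $K$
between two of its vertices can enter and leave $A$ only through the
clique $T$, so that a shortest such path avoids $A$. A vertex of
$S\cap T$ is adjacent to $t$. A vertex of $S\cap B$ has a neighbor in
$K$, and this neighbor is not in $A$. Thus $K\setminus A$ is full. As
it omits $u$, this contradicts the choice of $K$ and $K'$.

Hence $T\cap K=\emptyset$ as well. The argument used for $K'$ now gives
$K\subset A$ and $S\cap B=\emptyset$. Therefore $S\subset T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:separator} is condition (a) for $G_L$. With Lemma
\ref{lem:clique} and Proposition \ref{prop:dirac} it also shows that
$G_L$ is chordal.

For (b), we show by induction on $|D|$ that
$L\cap F_D\subset\sum_{C\in\cH}(L\cap F_C)$ for every $D\subset[m]$. If
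$D$ is a clique of $G_L$, it lies in some $C\in\cH$ and we are done.
Otherwise some decomposition has both $A$ and $B$ meeting $D$, and the
induction hypothesis applies to both terms on the right of
(\ref{eq:split}). Taking $D=[m]$ gives (b). So $\cM(L)$ is an HSM of
$H_\cH$.

Finally, let $G$ be a chordal graph satisfying (a) and (b), and let
$u\ne v$ be nonadjacent in $G$. Take a minimal separator $S$ for $u,v$
in $G$, with sides $A\ni u$ and $B\ni v$. By (a), $S$ is saturated.
Every clique of $G$ lies in $A\cup S$ or in $B\cup S$, so (b) gives
$L=(L\cap F_{A\cup S})+(L\cap F_{B\cup S})$. Thus $(A,B,S)$ is a
decomposition of $L$, and $u,v$ are nonadjacent in $G_L$. It follows
that every clique of $G_L$ is a clique of $G$, and hence
$H_\cH\subset H_G$.
\end{proof}

\begin{example}
The identity (\ref{eq:split}) also helps to find $\cH$. Consider the
following four-way variant of the common parameter model (10) of
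\citet{hst}:
\[
 \log p(\Bi)=\sum_{j=1}^4\alpha_j(i_j)
 +\delta\,(i_1i_2+i_2i_3)+\delta'\,i_3i_4 .
\]
Since $(\{1,2\},\{4\},\{3\})$ is a decomposition, the vertex $4$ is
adjacent to neither $1$ nor $2$. Let $D$ be $\{1,2,3\}$ or $\{3,4\}$.
For each proper subset $E$ of $D$, the space $L\cap F_E$ contains only
sums of main effects, whereas $L\cap F_D$ contains an interaction term.
By (\ref{eq:split}), no decomposition has both $A$ and $B$ meeting $D$.
Hence $\cH=\{\{1,2,3\},\{3,4\}\}$.
\end{example}

\section{Concluding remarks}
\label{sec:remarks}

The definition of $G_L$ supplies a decomposition for each nonadjacent
pair separately. Lemma 3 of \citet{hst} needs one decomposition which
serves simultaneously for all pairs on opposite sides of a divider, and
its proof makes this passage without further argument. Our proof uses
one pair at a time and so avoids this step. That lemma is now a
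consequence: the last paragraph of our proof, applied to $G=G_L$, shows
that $(A,B,S)$ is a decomposition of $L$ whenever $S$ is a minimal
separator of $G_L$ and $A,B$ are nonempty sets which partition the
remaining vertices and have no edge between them.

Two other points of the original argument need no separate treatment.
The inclusion $L\subset H_\cH$, taken there as evident, is contained in
(b). Minimality is argued there against decomposable models contained
in $\cM(H_\cH)$, while the comparison of edges above applies directly
to every decomposable model of which $\cM(L)$ is an HSM.

\end{document}
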